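\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\operatorname{Av}}
\allowdisplaybreaks

\title{The Sample Complexity of Zeroth-Order Cooperative Multi-Agent Reinforcement Learning on Every Directed Coordination Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local value-functions are known to reduce the variance of zeroth-order policy search in cooperative multi-agent reinforcement learning (MARL), but existing guarantees do not determine how the sample complexity depends on the coordination graph. In this work, we determine this dependence for every weakly connected directed graph. It is given by the index $\Lambda=\max_\lambda\sum_j\sigma_j^2m_j\sqrt{\lambda(A_j)}$, where $A_j$ is the set of agents that influence agent $j$, $m_j$ is their total number of policy parameters, $\sigma_j^2$ is the noise variance of the return of $j$, and $\lambda$ ranges over probability distributions on the agents. We propose a distributed algorithm that brings the mean squared gradient of the $\delta$-smoothed objective below $\epsilon$ in $\mathcal O(\Delta\Lambda\delta^{-3}\epsilon^{-3/2})$ episodes, up to lower-order terms, where $\Delta$ is the initial gap. We prove a lower bound that matches up to logarithmic factors on each graph, even for centralized learners. It holds in an explicit high-accuracy range and needs only polylogarithmically many parameters per agent. Examples show that two networks of $N$ agents with essentially the same gradient variance can differ in sample complexity by a factor of order $\sqrt N$.
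\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), a team of agents learns local policies that maximize the sum of their rewards. Each policy evaluation costs an episode of interaction, so a basic question is how the number of episodes grows with the network. Local rewards have long been known to help \cite{bagnell}. Network structure has since been used in actor-critic \cite{qu}, policy gradient \cite{le} and zeroth-order optimization (ZOO) methods \cite{tang,zhang}.

Jing, Bai, George, Chakrabortty and Sharma \cite{jing} described the couplings by a directed coordination graph, and let each agent evaluate only the rewards that it can influence; see \cite{jing2} for an extension to several coupling graphs. Let $J^\delta$ be the Gaussian smoothing of the $L$-Lipschitz objective on $\R^d$, with radius $\delta=\epsilon/(L\sqrt d)$. Their main theorem \cite[Theorem 1]{jing} states that the mean squared gradient of $J^\delta$ falls below $\epsilon$ within
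\begin{equation}\label{old}
d^3B^2\epsilon^{-5}\ \text{ episodes},\qquad B=J^*-J^\delta(\theta^0)+L^4(J_0^2+\sigma_0^2)/2 .
\end{equation}
Here $J^*$ bounds the objective, $J_0$ bounds the local value-functions, and $\sigma_0^2$ bounds their noise variances. The graph enters (\ref{old}) only through $J_0$ and $\sigma_0$.

Later work on nonsmooth nonconvex ZOO has concentrated on a single objective and on Goldstein stationarity, which asks that some convex combination of gradients within distance $r$ have norm at most $\varepsilon$. This takes $\mathcal O(dr^{-1}\varepsilon^{-3})$ evaluations when two evaluations can share their noise \cite{ks}, and $\mathcal O(d^2r^{-3}\varepsilon^{-3})$ when they cannot \cite{liu}. Lower bounds for first-order and shared-noise oracles appear in \cite{kornowski,xia}. These results concern a different criterion from (\ref{old}) and involve no network. To our knowledge, matching bounds in terms of the coordination graph have not been obtained.

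In this paper, we keep the model and the criterion of \cite{jing} and identify the graph quantity that governs the sample complexity. Our contributions are the following.
\begin{enumerate}
\item We introduce an index $\Lambda$ of the coordination graph, defined by a concave program. It never exceeds the quantity $d\sigma_0^2$ behind (\ref{old}), and it can be smaller by a factor of order $N$, the number of agents.
\item We give a distributed algorithm whose leading cost is $\mathcal O(\Delta\Lambda\delta^{-3}\epsilon^{-3/2})$ episodes (Theorem \ref{th upper}). Recursive momentum is due to \cite{storm}, and Hessian corrections appear in \cite{shen,tran}. The new ingredient is a separate momentum for each reward, read off from the program that defines $\Lambda$. No consensus algorithm is run, but the communication links of \cite{jing} are used in both directions.
\item We show that on \emph{each} weakly connected graph, of any size, no learner improves on this bound by more than logarithmic factors, in an explicit parameter range (Theorem \ref{th lower}). The proof follows the chain method of \cite{carmon,arjevani}. Nested chains with auxiliary estimation tasks are also used in \cite{xia}. Our construction reuses its coordinates along a binary tree. It also splits each hidden direction into parities, a form of the moment matching of \cite{lepski}, so that a learner cannot save episodes by optimizing a few agents at a time.
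\end{enumerate}

Section \ref{sec PF} states the problem. Section \ref{sec index} introduces the index and the communication graph. Section \ref{sec alg} presents and analyzes the algorithm, and Section \ref{sec lower} proves the lower bound. Section \ref{sec ex} gives examples, and Section \ref{sec con} lists open questions.

\textbf{Notation}: For a set $S$ of agents, $x_S$ collects the blocks $x_i$, $i\in S$, and $\lambda(S)=\sum_{i\in S}\lambda_i$. The norm $\|\cdot\|$ is Euclidean, $(x)_+=\max\{x,0\}$, and $\partial_e$ is the derivative along $e$. Gaussian smoothing \cite{nesterov} is written $f^\delta(\theta)=\E f(\theta+\delta u)$, $u\sim\mathcal N(0,I_d)$.

\section{Problem Formulation}\label{sec PF}

We use the model of \cite{jing}. The agents $\mathcal V=\{1,\dots,N\}$ are the vertices of a weakly connected directed coordination graph $\mathcal G_C=(\mathcal V,\mathcal E_C)$. The next state of agent $j$ is drawn according to the states and actions of $j$ and its in-neighbors. Its policy has parameter $\theta_j\in\R^{d_j}$ and observes the states of the same agents. Its reward depends on its own state and action. Let $J_j(\theta)$ be its expected discounted return over an episode, $J=\sum_jJ_j$, and $d=\sum_jd_j$.

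Let $A_j$ consist of $j$ and all agents with a path to $j$, and let $D_i=\{j:i\in A_j\}$. Put $m_j=\sum_{i\in A_j}d_i$ and $m=\max_jm_j$. The set $A_j$ contains the in-neighbors of all its members, so its agents evolve autonomously. Hence $J_j$ depends only on $\theta_{A_j}$, and
\begin{equation}\label{local}
\nabla_{\theta_i}J^\delta=\sum_{j\in D_i}\nabla_{\theta_i}J_j^\delta .
\end{equation}
This is \cite[Lemma 1]{jing}, where $\sum_{j\in D_i}J_j$ is called the local value-function of agent $i$.

An episode run with parameter $\theta$ yields the returns $W_j(\theta)=J_j(\theta)+\xi_j$, $j\in\mathcal V$. We fix positive numbers $L_j,\sigma_j,\Delta$ and an initial parameter $\theta^0$.

\begin{assumption}\label{as lip}
Each $J_j$ is $L_j$-Lipschitz. We write $L=\sum_jL_j$.
\end{assumption}
\begin{assumption}\label{as noise}
Given the past and the chosen parameter, $\xi$ has mean zero and covariance at most $\operatorname{diag}(\sigma_1^2,\dots,\sigma_N^2)$.
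\end{assumption}
\begin{assumption}\label{as gap}
$\sup_\theta J^\delta(\theta)-J^\delta(\theta^0)\le\Delta$.
\end{assumption}

Assumption \ref{as noise} makes explicit the additivity of variances used in \cite[Lemma 3]{jing}. Arbitrarily correlated noises with standard deviations $\varsigma_j$ satisfy it with $\sigma_j^2=\varsigma_j\sum_l\varsigma_l$, by the Cauchy--Schwarz inequality. Assumption \ref{as gap} is weaker than the boundedness assumed in \cite{jing}, which allows $\Delta=J^*-J^\delta(\theta^0)$.

A \emph{learner} is a randomized rule that chooses the parameter of each episode from the returns seen so far, and finally outputs some $\hat\theta\in\R^d$. The goal is $\E\|\nabla J^\delta(\hat\theta)\|^2\le\epsilon$ with as few episodes as possible.

\section{Graph Index and Communication Graph Design}\label{sec index}

In this section, we define the index and specify the messages that the algorithm needs.

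\subsection{The Index of a Coordination Graph}

For positive weights $c=(c_j)_{j\in\mathcal V}$, define
\begin{equation}\label{index}
\Lambda(c)=\max\Big\{\sum_{j}c_j\sqrt{\lambda(A_j)}:\ \lambda\ge0,\ \lambda(\mathcal V)=1\Big\}.
\end{equation}
The \emph{index} is $\Lambda=\Lambda(c)$ with $c_j=\sigma_j^2m_j$. To interpret it, move $\theta$ at unit speed, with block $i$ moving at speed $\sqrt{\lambda_i}$. The argument of $J_j$ then moves at speed $\sqrt{\lambda(A_j)}$. This is the rate at which old samples of $J_j$ become obsolete, and $c_j$ measures the cost of replacing them.

\begin{lemma}\label{le kkt}
Let $\lambda$ be a maximizer in (\ref{index}). Then:

(i) $\lambda(A_j)>0$ for all $j$, and $\sum_{j\in D_i}c_j/\sqrt{\lambda(A_j)}\le\Lambda(c)$ for all $i$.

(ii) $\sum_jc_j/\sqrt N\le\Lambda(c)\le\sum_jc_j$.
\end{lemma}
\begin{proof}
If $\lambda(A_j)=0$, mixing $\lambda$ with weight $t$ of the uniform distribution gains order $\sqrt t$ and loses $\mathcal O(t)$, contradicting optimality. So the objective is differentiable at $\lambda$. Its derivative toward the point mass at $i$ equals $\frac12\sum_{j\in D_i}c_j/\sqrt{\lambda(A_j)}-\frac12\Lambda(c)$ and is nonpositive. This proves (i). For (ii), use the uniform distribution on the left and $\lambda(A_j)\le1$ on the right.
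\end{proof}

\subsection{Communication Graph}

\begin{assumption}\label{as comm}
Agents $i$ and $j$ can exchange scalars whenever $i\in A_j$. All agents store the same sequence $\kappa_1,\kappa_2,\dots$ of independent uniform numbers in $[0,1]$.
\end{assumption}

The communicating pairs are those of the learning graph in \cite{jing}. There, messages travel only from $j$ to $i$. We also send one scalar per iteration from $i$ to $j$, which can be relayed along the edges of $\mathcal G_C$. The lower bound will allow unlimited communication.

\section{Distributed RL via ZOO with Graph-Weighted Momentum}\label{sec alg}

In this section, agent $i$ tracks each term of (\ref{local}) separately, with a memory whose length depends on the graph.

\subsection{Distributed RL Based on Per-Reward Gradient Tracking}

Draw independent $u,u'\sim\mathcal N(0,I_d)$, run two episodes, and set $Y_j=W_j(\theta+\delta u)-W_j(\theta+\delta u')$. The two episodes do not share their noise. For $i\in A_j$ and $x\in\R^d$, define
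\begin{equation}\label{oracles}
G_{ij}(\theta)=\frac{Y_j}{\delta}u_i,\qquad H_{ij}(\theta,x)=\frac{Y_j}{\delta^2}\big(\langle u_{A_j},x_{A_j}\rangle u_i-x_i\big).
\end{equation}
To form these, each agent $i$ sends $\langle u_i,x_i\rangle$ to $D_i$, and each agent $j$ returns $Y_j$ and $\langle u_{A_j},x_{A_j}\rangle$ to $A_j$. Let $s_j^2=\sigma_j^2+\delta^2LL_j$.

\begin{lemma}\label{le var}
We have $\E G_{ij}=\nabla_{\theta_i}J_j^\delta(\theta)$ and $\E H_{ij}=(\nabla^2J^\delta_j(\theta)x)_i$. For any fixed real numbers $t_j$,
\[
\E\Big\|\sum_{j\in D_i}t_jG_{ij}\Big\|^2\le\frac{18d_i}{\delta^2}\sum_{j\in D_i}t_j^2s_j^2,\qquad
\E\Big\|\sum_{j\in D_i}t_jH_{ij}\Big\|^2\le\frac{36d_i}{\delta^4}\sum_{j\in D_i}t_j^2s_j^2\|x_{A_j}\|^2 .
\]
\end{lemma}
\begin{proof}
The means follow by differentiating the Gaussian density in the variables $\theta_{A_j}$. The second episode does not affect them, because the factors multiplying $Y_j$ are centered.

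Let $w_j$ be $t_ju_i$ in the first case and $t_j(\langle u_{A_j},x_{A_j}\rangle u_i-x_i)$ in the second. Then $\E\|w_j\|^2$ equals $t_j^2d_i$, respectively $t_j^2(d_i\|x_{A_j}\|^2+\|x_i\|^2)\le2t_j^2d_i\|x_{A_j}\|^2$. Each entry of $w_j$ is a linear or centered quadratic form in $u$, so its fourth moment is at most $15$ times its squared variance. Minkowski's inequality gives $(\E\|w_j\|^4)^{1/2}\le\sqrt{15}\,\E\|w_j\|^2$.

The variable $S_j=J_j(\theta+\delta u)-J_j(\theta+\delta u')$ is centered and $\ell$-Lipschitz in $(u,u')$, with $\ell^2=2\delta^2L_j^2$. The Gaussian Poincar\'e inequality, applied to $S_j$ and $S_j^2$, gives $\E S_j^2\le\ell^2$ and $\E S_j^4\le5\ell^4$. By Assumption \ref{as noise} and the Cauchy--Schwarz inequality,
\[
\E\Big\|\sum_jY_jw_j\Big\|^2\le2\sum_j\sigma_j^2\E\|w_j\|^2+\sum_j\frac L{L_j}\E\big[S_j^2\|w_j\|^2\big]\le18\sum_js_j^2\,\E\|w_j\|^2,
\]
since $2\sqrt{75}<18$.
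\end{proof}

Let $\bar c_j=s_j^2m_j$, and let $\bar\lambda$ be a maximizer for $\Lambda(\bar c)$. It is computed once, before learning. Set
\begin{equation}\label{param}
\bar\Lambda=\Lambda+\delta^2L^2m,\qquad a=\frac{\delta^2\epsilon}{72\bar\Lambda},\qquad a_j=a\sqrt{\bar\lambda(A_j)},\qquad\eta=\frac{a\delta}{\sqrt\epsilon}.
\end{equation}
Note that $\Lambda(\bar c)\le\Lambda+\sum_j\delta^2LL_jm_j\le\bar\Lambda$. In Algorithm \ref{alg}, $g_i^k=\sum_{j\in D_i}g_{ij}^k$.

\begin{algorithm}[htbp]
\caption{Distributed RL with Graph-Weighted Momentum}\label{alg}
\textbf{Input}: $\theta^0$, radius $\delta$, number of iterations $K$, and the parameters (\ref{param}).\\
\textbf{Output}: $\theta^k$, with $k$ uniform in $\{0,\dots,K-1\}$.
\begin{enumerate}
\item Let $g_{ij}^0$ be the average of $K$ fresh copies of $G_{ij}(\theta^0)$.
\item \textbf{for} $k=1,\dots,K-1$, all agents $i$ simultaneously \textbf{do}
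\item \quad Set $x_i^k=\eta g_i^{k-1}$ and $\theta_i^k=\theta_i^{k-1}+x_i^k$.
\item \quad With two fresh episodes each, obtain $H_{ij}^k=H_{ij}(\theta^{k-1}+\kappa_kx^k,x^k)$ and $G_{ij}^k=G_{ij}(\theta^k)$.
\item \quad Set $g_{ij}^k=(1-a_j)(g_{ij}^{k-1}+H_{ij}^k)+a_jG_{ij}^k$ for $j\in D_i$.
\item \textbf{end}
\end{enumerate}
\end{algorithm}

The same episodes serve all pairs $(i,j)$, so the algorithm uses at most $6K$ episodes.

\subsection{Convergence Result}

\begin{theorem}\label{th upper}
Let Assumptions \ref{as lip}--\ref{as comm} hold, and let $\delta>0$ and $0<\epsilon\le L^2$.

(i) If $\delta\le\epsilon/(L\sqrt m)$, then $|J^\delta-J|\le\epsilon$ everywhere and $\bar\Lambda\le\Lambda+\epsilon^2$.

(ii) If
\begin{equation}\label{K}
K\ge\frac{72\bar\Lambda}{\delta^2\epsilon}\max\Big\{\frac{4\Delta}{\delta\sqrt\epsilon},\sqrt N\Big\},
\end{equation}
then Algorithm \ref{alg} satisfies $\frac1K\sum_{k=0}^{K-1}\E\|\nabla J^\delta(\theta^k)\|^2\le\epsilon$.
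\end{theorem}
\begin{proof}
Statement (i) follows from $|J_j^\delta-J_j|\le\delta L_j\E\|u_{A_j}\|\le\delta L_j\sqrt m$ and (\ref{param}).

For (ii), note that $\bar\Lambda\ge\delta^2L^2$ and $\epsilon\le L^2$ give $a_j\le1$ and $\eta\le\delta/(2L)$. Let $e_{ij}^k=g_{ij}^k-\nabla_{\theta_i}J_j^\delta(\theta^k)$ and $e^k=g^k-\nabla J^\delta(\theta^k)$. Averaging over $\kappa_k$ shows that $H_{ij}^k$ has conditional mean $\nabla_{\theta_i}J_j^\delta(\theta^k)-\nabla_{\theta_i}J_j^\delta(\theta^{k-1})$. Let $\mathring H$ and $\mathring G$ be the estimators minus their conditional means. By (\ref{local}),
\[
e_i^k=\sum_{j\in D_i}(1-a_j)^ke_{ij}^0+\sum_{l=1}^k\sum_{j\in D_i}(1-a_j)^{k-l}\big[(1-a_j)\mathring H_{ij}^l+a_j\mathring G_{ij}^l\big].
\]
Contributions of different pairs of episodes are orthogonal martingale differences. Lemma \ref{le var} therefore gives
\[
\E\|e_i^k\|^2\le\frac{18d_i}{\delta^2}\sum_{j\in D_i}s_j^2\Big[\frac{(1-a_j)^{2k}}K+\sum_{l=1}^k(1-a_j)^{2(k-l)}\Big(a_j^2+\frac{2\eta^2}{\delta^2}\E\|g^{l-1}_{A_j}\|^2\Big)\Big].
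\]
Sum over $i$ and $0\le k<K$, using $\sum_{r\ge0}(1-a_j)^{2r}\le1/a_j$:
\[
\sum_k\E\|e^k\|^2\le\frac{18}{\delta^2}\sum_j\bar c_j\Big[\frac1{Ka_j}+Ka_j+\frac{2\eta^2}{\delta^2a_j}\sum_k\E\|g_{A_j}^k\|^2\Big].
\]
By definition $\sum_j\bar c_ja_j\le a\bar\Lambda$. Lemma \ref{le kkt}(i) gives $\sum_{j\in D_i}\bar c_j/a_j\le\bar\Lambda/a$ for each $i$. Hence $\sum_j\bar c_j/a_j\le N\bar\Lambda/a$ and $\sum_j(\bar c_j/a_j)\|g_{A_j}\|^2\le(\bar\Lambda/a)\|g\|^2$. Since $18\bar\Lambda/\delta^2=\epsilon/(4a)$ and $K\ge\sqrt N/a$,
\begin{equation}\label{err}
\sum_k\E\|e^k\|^2\le\frac\epsilon{4a}\Big[\frac N{Ka}+Ka+\frac{2a}\epsilon\sum_k\E\|g^k\|^2\Big]\le\frac{K\epsilon}2+\frac12\sum_k\E\|g^k\|^2.
\end{equation}

For unit vectors $v,w$, we have $|v^\top\nabla^2J^\delta(\theta) w|=\delta^{-1}|\E\langle\nabla J(\theta+\delta u),v\rangle\langle u,w\rangle|\le L/\delta$. Put $\theta^K=\theta^{K-1}+\eta g^{K-1}$. As $\eta\le\delta/(2L)$,
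\[
J^\delta(\theta^{k+1})-J^\delta(\theta^k)\ge\eta\langle\nabla J^\delta(\theta^k),g^k\rangle-\frac\eta4\|g^k\|^2=\frac\eta2\Big(\|\nabla J^\delta(\theta^k)\|^2-\|e^k\|^2+\frac12\|g^k\|^2\Big).
\]
Summing and using (\ref{err}) yields $\sum_k\E\|\nabla J^\delta(\theta^k)\|^2\le2\Delta/\eta+K\epsilon/2$. By (\ref{K}), this is at most $K\epsilon$.
\end{proof}

\textbf{Advantage Analysis.} At the radius $\delta=\epsilon/(L\sqrt d)$ of \cite{jing}, Theorem \ref{th upper} gives both conclusions of \cite[Theorem 1]{jing} with
\begin{equation}\label{new}
\mathcal O\big((\Lambda+\epsilon^2)(\Delta L^3d^{3/2}\epsilon^{-9/2}+\sqrt NL^2d\,\epsilon^{-3})\big)
\end{equation}
episodes. By Lemma \ref{le kkt}(ii), $\Lambda\le\sum_id_i\sum_{j\in D_i}\sigma_j^2\le d\sigma_0^2$. Thus the leading term improves on (\ref{old}) in both $d$ and $\epsilon$ on every graph, and $J_0$ disappears. The larger radius $\epsilon/(L\sqrt m)$ gives the same conclusions with $m$ in place of $d$ in (\ref{new}).

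\section{A Matching Lower Bound on Every Graph}\label{sec lower}

In this section, we show that $\Lambda$ cannot be replaced by an essentially smaller graph quantity. By translation we take $\theta^0=0$. Let $C$ be a sufficiently large absolute constant, and put
\[
X=\Big\lceil C\log\Big(2d+\frac\Delta{\delta\sqrt\epsilon}+\frac\Lambda{\delta^2\epsilon}\Big)\Big\rceil .
\]
We use freely that $X$ exceeds any needed absolute constant. Powers of $X$ are not optimized.

\begin{assumption}\label{as range}
The integer $q$ is odd, $3\le q\le X$, and
\[
\min_id_i\ge X^4,\qquad\min_jL_j\ge d^{Cq}\sqrt\epsilon,\qquad\Delta\ge X^{11}\delta\sqrt{N\epsilon}.
\]
\end{assumption}

The construction has three parts. A low-dimensional function has many plateaus, and leaving each one requires a hidden key. A parity gadget turns many weak signals into a gradient along that key. Finally, a maximizer of (\ref{index}) tells us how to place both on the graph.

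\subsection{A Function with a Sequence of Hidden Keys}

Take a complete binary tree of height $h\ge1$, where $12(h+2)\le X$. Number its nodes in post-order: left subtree, right subtree, then the node itself. For a node $s$ of height $\ell$, where leaves have height $0$, put
\[
r_s=2^\ell,\qquad b_s=6\sum_{t\le s}r_t,\qquad l_s=b_s-6(\ell+1)2^\ell,\qquad I_s=[l_s,b_s].
\]
If $s$ has left child $s'$ and right child $s''$, then $l_{s'}=l_s$, $l_{s''}=b_{s'}$ and $b_{s''}=b_s-6r_s$. Let $I_s^+$ be the interval of the parent of $s$, or $I_s$ if $s$ is the root.

Let $p=4(h+1)X\le X^2$. Split $z\in\R^p$ into four \emph{registers} of $X$ coordinates for each height. The nodes of one height use its four registers cyclically from left to right, and $z^s\in\R^X$ denotes the register of $s$. Two distinct nodes sharing a register have parents separated by a third node of the parents' height. Their intervals $I^+$ are therefore at distance at least $24$.

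Each node has a key $v_s\in\{\pm1\}^X$. Define
\[
\mu_s(z)=\min_{1\le a\le X}v_{s,a}z_a^s,\qquad\Gamma_s=l_s+X\mu_s,\qquad B_s=b_s-(r_s-\mu_s)_+ .
\]
We say that $z$ \emph{matches} $s$ if $\mu_s(z)>0$. For fixed $z$ and a uniform key, this has probability at most $2^{-X}$. Set $f_s=b_s$ at leaves, and otherwise
\begin{equation}\label{rec}
f_s=\max\big\{f_{s'},\ \min\{\Gamma_{s'},f_{s''}\},\ \min\{\Gamma_{s'},\Gamma_{s''},B_s\}\big\}.
\end{equation}
By induction, $l_s<f_s\le b_s$. Let $f$ be the function at the root. It is $X$-Lipschitz for $\|\cdot\|_\infty$, and $0<f\le X2^{h-1}$. Finally, let
\[
F=f-2XP,\qquad P(z)=\sum_{c=1}^p(|z_c|-2r(c))_+,
\]
where $r(c)=2^\ell$ if coordinate $c$ lies in a register of height $\ell$.

\begin{lemma}\label{le tree}
(i) For each leaf $t$ there is a function $f^{[t]}\le b_t$, depending only on the keys $v_s$ with $s<t$, such that $f(z)=f^{[t]}(z)$ whenever $z$ matches no node $s\ge t$.

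(ii) Suppose $z$ does not match the root, and let $Q=\{\tilde z:\|\tilde z-z\|_\infty\le1/(4X)\}$. Then one of the following holds.
\begin{itemize}
\item[(a)] For some $e\in\{0,\pm1\}^p$, $\partial_eF\ge1$ almost everywhere on $Q$.
\item[(b)] There are a leaf $t$ and a position $a$ such that $|f(\tilde z)-b_t|<1$ and $|\tilde z_a^t|<4$ on $Q$. Moreover, $\partial_eF\ge0$ almost everywhere on $Q$, where the only nonzero entry of $e$ is $e_a^t=v_{t,a}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Define $f^{[t]}$ by deleting from (\ref{rec}) every minimum that contains some $\Gamma_s$ with $s\ge t$. If $s'$ is not matched, then $\Gamma_{s'}\le l_{s'}<f_{s'}$, so the last two terms of (\ref{rec}) are below the first. If $s''$ is not matched, then $\Gamma_{s''}<f_{s''}$, so the third term is at most the second. Thus the deletions change no value at $z$. They also remove $B_s$ for every internal node $s\ge t$, because then $s''=s-1\ge t$.

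For the bound, go up from $t$. At an ancestor $s$ with $t$ in its left subtree, only $f^{[t]}_{s'}$ remains. If $t$ is in its right subtree, the value is at most $\max\{b_{s'},f^{[t]}_{s''}\}$. Both are at most $b_t$ by induction.

(ii) If $|z_c|>3r(c)$ for some $c$, moving that coordinate toward zero gives $\partial_eF\ge2X-X$, and (a) holds. Otherwise $|\tilde z_c|<4r(c)$ on $Q$ for all $c$. Then $B_s>b_s-5r_s$, and so
\begin{equation}\label{order}
f_{s'}<f_{s''}<B_s\quad\text{on }Q .
\end{equation}

We claim that at each point of $Q$ there is a node $s$ such that $\mu_s<r_s$, $f\in I_s^+$, and either $f\in\{\Gamma_s,B_s\}$ or $s$ is a leaf with $f=b_s$. Note first that if $t$ is a child of $s$ and $\Gamma_t\le b_s$, then $\mu_t<r_t$, since $b_s-l_t\le12(h+1)r_t<Xr_t$. Now descend from the root, maintaining $f=f_s$ and $\mu_s<r_s$. If $s$ is a leaf or $f_s=B_s$, stop at $s$. If $f_s=\Gamma_t$ for a child $t$, stop at $t$. Otherwise $f_s=f_t$ for a child $t$, and $f_s\ne\Gamma_{s'}$. Then (\ref{rec}) and (\ref{order}) force $\Gamma_t\le f_t\le b_s$, and we continue at $t$. This proves the claim.

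Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. So, at almost every $\tilde z\in Q$, one of two alternatives occurs:
\begin{itemize}
\item $f(\tilde z)=b_s$ for a leaf $s$ with $\mu_s(\tilde z)<1$, and $\nabla f(\tilde z)=0$;
\item $\nabla f(\tilde z)$ has one nonzero entry, equal to $v_{s,a}$ or $Xv_{s,a}$, at a coordinate $\tilde z_a^s$ with $v_{s,a}\tilde z_a^s<r_s$.
\end{itemize}
In both, $s$ belongs to $\mathcal S=\{s:\operatorname{dist}(f(z),I_s^+)\le1\}$, and the members of $\mathcal S$ occupy distinct registers. Define $\bar e^{\,s}_a=v_{s,a}$ when $s\in\mathcal S$ and $v_{s,a}z_a^s\le3r_s/2$, and let all other entries of $\bar e$ vanish. Within $Q$, moving any one coordinate in the direction prescribed by $\bar e$ neither decreases $f$ nor increases $P$.

If the first alternative never occurs, (a) holds with $e=\bar e$. If it occurs at $\tilde z$ for a leaf $t$, choose $a$ with $v_{t,a}\tilde z_a^t<1$. Then $\bar e^{\,t}_a=v_{t,a}$ and $|f-b_t|\le1/2$ on $Q$, so (b) holds.
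\end{proof}

\subsection{Hiding a Sign in a Parity}

Fix $\beta>0$ with $q\beta^2\le0.1$, and define on $\R$
\[
\varphi(y)=\frac1\beta\int_0^ye^{-t^2/4}dt,\qquad\psi(y)=\frac q{\beta^q}\int_0^yt^{q-1}e^{-t^2/4}dt,\qquad\Psi(y)=\frac1\beta\int_0^y\psi(t)\,dt .
\]
For $y,\tau\in\R^q$ and $\zeta\in\R$, let
\begin{equation}\label{U}
U(y;\tau,\zeta)=\sum_{c=1}^q\big[\tau_c\varphi(y_c)-\Psi(y_c)\big]+\zeta\prod_{c=1}^q\varphi(y_c).
\end{equation}
The next lemma shows that $U$ is a Gaussian smoothing, and that near stationarity in $y$ its slope in $\zeta$ has the sign of $\prod_c\tau_c$.

\begin{lemma}\label{le gadget}
(i) There are functions $\tilde\varphi,\tilde\Psi$ whose Gaussian smoothings of radius $1$ are $\varphi,\Psi$, with $|\tilde\varphi|,|\tilde\varphi'|\le2/\beta$ and $|\tilde\Psi'|\le150\,q!/\beta^{q+1}$. Hence $U$ is the smoothing in $y$ of the function $\tilde U$ obtained by using $\tilde\varphi,\tilde\Psi$ in (\ref{U}).

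(ii) Let $\|\tau\|_\infty\le1$, $|\zeta|\le1/8$, $E=\beta\|\nabla_yU\|_\infty$ and $M=\max\{1,\max_c|\varphi(y_c)|\}$. Then $U\le2q$ and $M^q\le\frac87(1+E)$.

(iii) If, in addition, $w\in\{\pm1\}^q$ and $w_c\tau_c\ge3/4$ for all $c$, then $\prod_cw_c\varphi(y_c)\ge\frac13-13E$.
\end{lemma}
\begin{proof}
(i) The smoothing of $y\mapsto\sqrt2e^{2ty-t^2-y^2/2}$ is $e^{ty-y^2/4}$. So the $n$-th derivative $k_n$ of the former in $t$ at $t=0$ has smoothing $y^ne^{-y^2/4}$, and $k_n$ is even for even $n$. Cauchy's estimate on $|t|=1$ gives $|k_n(y)|\le\sqrt2\,n!\,e^{1+2|y|-y^2/2}$, whence $\int|k_n|\le150\,n!$. The odd functions $\tilde\varphi=\beta^{-1}\int_0^yk_0$ and $\tilde\psi=q\beta^{-q}\int_0^yk_{q-1}$ have smoothings $\varphi$ and $\psi$. Take for $\tilde\Psi$ a suitable primitive of $\tilde\psi/\beta$. The bounds on $\tilde\varphi$ follow from $k_0=\sqrt2e^{-y^2/2}$.

(ii) Comparing derivatives gives $|\varphi(y)|^q\le|\psi(y)|\le|y/\beta|^q$, and then $\Psi\ge|\varphi|^{q+1}/(q+1)$. With $x_c=|\varphi(y_c)|$, the inequality of arithmetic and geometric means yields
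\[
U\le\sum_c\Big[x_c+\frac{x_c^q}{8q}-\frac{x_c^{q+1}}{q+1}\Big].
\]
Each bracket is at most $2$. This is clear for $x_c\le1$. For $x_c\ge1$ the bracket is at most $x_c(1-x_c^q/(2q+2))$, and $2^q\ge2q+2$. Next,
\begin{equation}\label{res}
\beta\,\partial_{y_c}U=e^{-y_c^2/4}\Big(\tau_c+\zeta\prod_{c'\ne c}\varphi(y_{c'})\Big)-\psi(y_c).
\end{equation}
Thus $|\varphi(y_c)|^q\le1+M^q/8+E$ for all $c$, which gives the bound on $M$.

(iii) If $E>1/8$, the product is at least $-\frac87(1+E)\ge\frac13-13E$. Let $E\le1/8$. Then $M^q\le9/7$, so the term with $\zeta$ in (\ref{res}) is below $1/6$ in absolute value, and $|\psi(y_c)|<2$. Since $\psi(2\beta)\ge2^qe^{-\beta^2}>2$, we get $|y_c|\le2\beta$ and $e^{-qy_c^2/4}\ge0.9$. Now (\ref{res}) gives $w_c\psi(y_c)\ge0.9(\frac34-\frac16)-\frac18=0.4$. Also $|\varphi(y_c)|^q\ge0.9|y_c/\beta|^q\ge0.9|\psi(y_c)|$. Hence $w_c\varphi(y_c)\ge0.36^{1/q}$ for all $c$.
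\end{proof}

The parity, however, cannot be read from weak measurements, even adaptive ones.

\begin{lemma}\label{le hide}
Let $w$ consist of at most $d$ groups of $q$ signs. Consider observations $O_l=T_lw+\xi_l$, $l=1,\dots,n$, with independent standard Gaussian vectors $\xi_l$. The matrix $T_l$ may depend on an independent seed and on earlier observations. Suppose that, for each $c$, the squared norms of the $c$-th columns of $T_1,\dots,T_n$ always sum to at most $\nu^2$, where $\nu=d^{-1/q}/(4q)$. If $w$ is uniform, then conditioning on the products of its groups changes the law of the seed and observations by at most $1/32$ in total variation.
\end{lemma}
\begin{proof}
Impose the conditions one group at a time. It suffices to bound each change by $1/(32d)$ with the seed and the other groups fixed. We may therefore assume that $w$ is a single group. Let $\E_0$ be the expectation when $O_l=\xi_l$. For complex $\zeta$, define
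\[
Z_w(\zeta)=\exp\Big(\zeta\sum_l\langle T_lw,O_l\rangle-\frac{\zeta^2}2\sum_l\|T_lw\|^2\Big),\qquad\Phi(\zeta)=2^{-q}\sum_{w\in\{\pm1\}^q}Z_w(\zeta)\prod_cw_c .
\]
For real $\zeta$, $Z_w(\zeta)$ is the likelihood ratio of the signal $\zeta w$, so $\E_0Z_w(\zeta)=1$. The conditioned prior is $2^{-q}(1\pm\prod_cw_c)$, so the distance in question is $\frac12\E_0|\Phi(1)|$.

Since $\sum_l\|T_lw\|^2\le q^2\nu^2$, we have $|Z_w(\zeta)|\le Z_w(\operatorname{Re}\zeta)e^{|\zeta|^2q^2\nu^2/2}$. Thus $\E_0|\Phi(\zeta)|\le e^{1/2}$ on the circle of radius $r=1/(q\nu)=4d^{1/q}$. The coefficient of $\zeta^k$ in $Z_w$ is a polynomial of degree at most $k$ in $w$, which is orthogonal to $\prod_cw_c$ when $k<q$. So $\Phi(\zeta)/\zeta^q$ is entire, and Cauchy's formula gives
\[
\tfrac12\E_0|\Phi(1)|\le\frac{r}{2(r-1)}\,r^{-q}e^{1/2}\le\frac1{32d}.\qedhere
\]
\end{proof}

\subsection{Embedding in the Coordination Graph}

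\emph{Weights.} Let $c_j=\sigma_j^2m_j$, and let $\lambda$ be a maximizer in (\ref{index}). By Lemma \ref{le kkt}(ii), the terms with $\sqrt{\lambda(A_j)}\le1/(2\sqrt N)$ contribute at most $\Lambda/2$. Splitting the others into dyadic classes, we find $\rho\in[1/(2\sqrt N),1)$ such that
\[
\mathcal R=\{j:\rho<\sqrt{\lambda(A_j)}\le2\rho\}\quad\text{satisfies}\quad\rho\sum_{j\in\mathcal R}c_j\ge\frac{\Lambda}{4(\log_2N+2)} .
\]
Put $V_i=d_i\sum_{j\in D_i\cap\mathcal R}\sigma_j^2$, so that $\sum_iV_i=\sum_{j\in\mathcal R}c_j$. Let $\mathcal W$ be the set of agents whose $V_i$ is at least half the average, and let $V=\sum_{i\in\mathcal W}V_i\ge\frac12\sum_iV_i$. Using Lemma \ref{le kkt}(i) for the last inequality,
\begin{equation}\label{V}
\Lambda/X\le\rho V\le\Lambda,\qquad V_i\le\sum_{j\in D_i\cap\mathcal R}c_j\le2\rho\Lambda .
\end{equation}
Set $\omega_{ij}=d_i\sigma_j^2/V$ for $i\in\mathcal W$ and $j\in D_i\cap\mathcal R$, and $\omega_{ij}=0$ otherwise. These weights sum to $1$. For $i\in\mathcal W$, the sum $\omega_i=\sum_j\omega_{ij}=V_i/V$ lies in $[1/(2N),2X\rho^2]$. Put
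\[
\alpha=X^9\delta\sqrt\epsilon/\rho,\qquad h=\lfloor\log_2(\Delta/(3X\alpha))\rfloor .
\]
Assumption \ref{as range} and the definition of $X$ give $h\ge1$ and $12(h+2)\le X$.

\emph{Coordinates.} Let $\lambda_i'=\lambda_i+1/N$. Write the first $p$ coordinates of $\theta_i$ as $(X^2\delta/\rho)\sqrt{\lambda_i'}\,z_i$, where now $z_i\in\R^p$, and set
\[
\bar z_j=\sum_{i\in A_j}\lambda_i'z_i/\lambda'(A_j).
\]
Smoothing with radius $\delta$ adds to each entry of $z_i$ a Gaussian with standard deviation at most $\sqrt N/X^2$. For $j\in\mathcal R$, it turns $\bar z_j$ into a Gaussian vector $Z_j$ with mean $\bar z_j$ and entrywise standard deviation $\rho/(X^2\sqrt{\lambda'(A_j)})\le X^{-2}$.

From the remaining coordinates of each $i\in\mathcal W$, form $n_i=X\lfloor(d_i-p)/(qX)\rfloor\ge d_i/(2q)$ disjoint groups of size $q$. Write the coordinates in a group $G$ as $\delta y_G$. Label the groups of $i$ by positions $a(G)\in\{1,\dots,X\}$, using each label equally often. Let $U_i,\tilde U_i,\varphi_i$ be the functions of Lemma \ref{le gadget} with
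\[
\beta_i^2=\omega_i/(n_i\rho^2).
\]
Then $q\beta_i^2\le4q^2X/d_i\le0.1$ and $\beta_i\ge1/(2d)$.

\emph{Rewards.} Draw all keys independently and uniformly. Then, independently for each leaf $t$ and group $G$, draw $w_{t,G}\in\{\pm1\}^q$ uniformly among the vectors with product $v_{t,a(G)}$. Let $\chi(x)=\min\{1,(2-|x|)_+\}$ and
\[
\tau_G(z)=\sum_{\text{leaves }t}\chi(f(z)-b_t)\,w_{t,G}.
\]
The summands have disjoint supports, so $\|\tau_G\|_\infty\le1$. To define $\zeta_G(z)$, take the entry at position $a(G)$ in each of the four leaf registers, clip it to $[-4,4]$, and divide the sum by $128$. Then $|\zeta_G|\le1/8$. The hard instance is
\begin{equation}\label{hard}
\frac{J_j(\theta)}\alpha=\sum_{i\in\mathcal W}\frac{\omega_{ij}}{n_i}\sum_{G\text{ of }i}\Big[F(\bar z_j)+X^{-3}\tilde U_i\big(y_G;\tau_G(\bar z_j),\zeta_G(\bar z_j)\big)\Big]-X^4N^2\!\!\sum_{i:(i,j)\in\mathcal E_C}\!\!\|z_i-z_j\|_1,
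\end{equation}
with independent noises $\xi_j\sim\mathcal N(0,\sigma_j^2)$. We call the last sum the edge penalty.

\begin{lemma}\label{le hard}
For every choice of the keys and signs, the following hold.

(i) The functions (\ref{hard}) are the expected returns of an MARL problem on $\mathcal G_C$ that satisfies Assumptions \ref{as lip}--\ref{as gap}.

(ii) If $\|\nabla J^\delta(\theta)\|^2\le4\epsilon$, then $\bar z_j$ matches the root for every $j\in\mathcal R$.
\end{lemma}
\begin{proof}
Let $\Av$ denote expectation over a triple $(i,j,G)$, drawn with probability $\omega_{ij}/n_i$, and over $Z_j$. By Lemma \ref{le gadget}(i), $J^\delta/\alpha$ equals
\begin{equation}\label{smooth}
\Av\big[F(Z_j)+X^{-3}U_i(y_G;\tau_G(Z_j),\zeta_G(Z_j))\big]
\end{equation}
minus the smoothed edge penalties.

Proof of (i). The function $J_j$ depends only on $\theta_{A_j}$. Let the action of each agent be its parameter. Let the state of $j$ contain a clock, the initial draw $\xi_j$, and a table of the actions in $A_j$. The table is filled in from $j$'s own action and from the actions and tables of its in-neighbors. After $N$ steps it holds $\theta_{A_j}$, and $j$ receives its only reward $\gamma^{-N}(J_j(\theta)+\xi_j)$, where $\gamma$ is the discount factor.

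The numbers $X,N,q,1/\rho,1/\beta_i$ are at most $2d$. By Lemma \ref{le gadget}(i), all products in (\ref{hard}) are products of bounded Lipschitz functions, and each partial derivative of $J_j$ is bounded by $(\alpha/\delta)d^{\mathcal O(q)}=d^{\mathcal O(q)}\sqrt\epsilon$. The implied constant does not depend on $C$. So $J_j$ is $L_j$-Lipschitz.

The smoothed edge penalties are smallest at $\theta=0$. There $U_i=0$, and (\ref{smooth}) is at least $-2XpX^{-2}\ge-2X$. Everywhere, (\ref{smooth}) is at most $X2^{h-1}+2qX^{-3}$. The gap is therefore at most $3X2^h\alpha\le\Delta$.

Proof of (ii). \emph{Step 1: most groups are nearly stationary.} Let $\bar\tau_G,\bar\zeta_G$ be the averages of $\tau_G(Z_j),\zeta_G(Z_j)$ given $G$, and let $E_G=\beta_i\|\nabla_yU_i(y_G;\bar\tau_G,\bar\zeta_G)\|_\infty$. Since $U_i$ is affine in $(\tau,\zeta)$, the derivatives in the group coordinates give
\[
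4\epsilon\ge\sum_{i\in\mathcal W}\sum_{G\text{ of }i}\Big(\frac{\alpha\omega_iE_G}{X^3n_i\beta_i\delta}\Big)^2=X^{12}\epsilon\Av E_G^2 .
\]
Hence $\Av E_G\le2X^{-6}$. For $e\in[-1,1]^p$, Lemma \ref{le gadget}(ii) bounds the derivatives in $z$:
\begin{equation}\label{crude}
|\partial_eF|\le3X^3,\qquad|\partial_eU_i(y_G;\tau_G(z),\zeta_G(z))|\le\tfrac87(qX+1)(1+E_G)\le2X^2(1+E_G).
\end{equation}
Now move each $z_i$ with some velocity in $[-1,1]^p$, and let $\dot J$ be the rate of change of $J^\delta/\alpha$. By (\ref{crude}), the term with $U_i$ contributes at most $3/X$ to $|\dot J|$. The speed of $\theta$ is at most $\sqrt{2p}\,X^2\delta/\rho$, so the hypothesis implies
\begin{equation}\label{slow}
\dot J\le3X^{-6}.
\end{equation}

\emph{Step 2: the copies $z_i$ nearly agree.} Suppose two of them differ by more than $1/(8X)$ in some coordinate. In that coordinate, the agents split into an upper and a lower set separated by at least $1/(8XN)$. Decrease this coordinate at unit speed on the upper set. Only the penalties of edges between the two sets change, and by weak connectivity such an edge exists.

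On such an edge the smoothed absolute difference is $\E|x+\xi|$, where $x\ge1/(8XN)$ and $\xi$ is a centered Gaussian with standard deviation at most $\sqrt{2N}/X^2$. It decreases at rate $\mathbb P(|\xi|<x)\ge1/(2N^2)$. So $\dot J\ge X^4/2-3X^3-3/X$, contradicting (\ref{slow}). Thus all $z_i$, and hence all $\bar z_j$, are within $1/(8X)$ of each other in $\|\cdot\|_\infty$.

\emph{Step 3: the root is matched.} Suppose some $\bar z_{j_0}$, $j_0\in\mathcal R$, does not match the root. Take $Q$ and $e$ from Lemma \ref{le tree}(ii) at this point, and move all $z_i$ with velocity $e$. The edge penalties do not change. For each $j\in\mathcal R$, Step 2 gives $\mathbb P(Z_j\notin Q)\le2pe^{-X^2/128}\le X^{-10}$. By (\ref{crude}), this event contributes at most $4X^{-7}$ to $|\dot J|$. In case (a) we get $\dot J\ge1-X^{-10}-4X^{-7}-3/X$, contradicting (\ref{slow}).

In case (b), $\tau_G=w_{t,G}$ on $Q$, so $w_{t,G,c}\,\bar\tau_{G,c}\ge1-2X^{-10}\ge3/4$. On $Q$, the derivative $\partial_eU_i$ vanishes if $a(G)\ne a$. If $a(G)=a$, it equals
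\[
\frac{v_{t,a}}{128}\prod_c\varphi_i(y_{G,c})=\frac1{128}\prod_cw_{t,G,c}\,\varphi_i(y_{G,c})\ge\frac1{128}\Big(\frac13-13E_G\Big)
\]
by Lemma \ref{le gadget}(iii). A fraction $1/X$ of the groups of each agent has label $a$. Therefore
\[
\dot J\ge\frac1{128X^3}\Big(\frac{1-X^{-10}}{3X}-26X^{-6}\Big)-4X^{-7},
\]
which again contradicts (\ref{slow}).
\end{proof}

\subsection{Lower Bound Result}

\begin{theorem}\label{th lower}
Let $\mathcal G_C$ be any weakly connected directed graph, and let Assumption \ref{as range} hold. Consider any learner, possibly centralized, that uses
\[
K\le\frac{\Delta\Lambda}{X^{28}\,d^{2/q}\,\delta^3\epsilon^{3/2}}
\]
episodes. There is an MARL problem on $\mathcal G_C$, satisfying Assumptions \ref{as lip}--\ref{as gap}, on which $\|\nabla J^\delta(\hat\theta)\|^2>4\epsilon$ with probability at least $3/4$.
\end{theorem}
\begin{proof}
Use the random instance (\ref{hard}), and let $n=\lfloor V/(X^{16}d^{2/q}\delta^2\epsilon)\rfloor$. By (\ref{V}),
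\begin{equation}\label{budget}
2^{h-1}(n+1)>\frac\Delta{12X\alpha}\cdot\frac V{X^{16}d^{2/q}\delta^2\epsilon}\ge\frac{\Delta\Lambda}{12X^{27}d^{2/q}\delta^3\epsilon^{3/2}}\ge K .
\end{equation}
Each of $N,K,n,2^h$ is at most $e^{2X/C}$. Call the parameter of an episode a query, and treat $\hat\theta$ as query $K+1$. A query matches a node if one of its points $\bar z_j$, $j\in\mathcal R$, does.

For a leaf $t$, let $J_j^{[t]}$ be (\ref{hard}) with $f^{[t]}$ in place of $f$. Since $f^{[t]}\le b_t$, it involves only the keys $v_s$ with $s<t$ and the signs $w_s=(w_{s,G})_G$ with $s\le t$. We run the learner against a simulator that keeps a current leaf, initially the first. When a query matches the current leaf, the simulator advances to the next leaf, or stops if there is none. It then answers the query with $J_j^{[t]}+\xi_j$, where $t$ is now the current leaf.

\emph{The simulation is faithful.} Say that a query \emph{skips} if it matches a node later than the leaf that is current on its arrival. Given the simulated history, the keys of those nodes are uniform. So some query skips with probability at most $(K+1)N2^{h+1}2^{-X}\le1/8$. If no query skips, Lemma \ref{le tree}(i) shows that all answers agree with those of the true instance.

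\emph{Most leaves last long.} Call a leaf \emph{short} if the simulator leaves it after answering at most $n$ queries with it. Condition on the history until $t$ becomes current, and on all keys and signs with index below $t$. The pair $(v_t,w_t)$ still has its prior law. Consider the experiment in which the next $n$ answers all use $J^{[t]}$, with the learner repeating $\hat\theta$ if it has finished.

After subtracting known terms and dividing return $j$ by $\sigma_j$, these answers have the form in Lemma \ref{le hide} with $w=w_t$. The coefficient of a sign of agent $i$ in return $j$ is at most $2\alpha\omega_{ij}/(X^3n_i\beta_i\sigma_j)$ in absolute value. Since $\sum_j\omega_{ij}^2/\sigma_j^2=d_i\omega_i/V$, its squares over all returns and $n$ episodes sum to at most
\[
\frac{4n\alpha^2d_i\omega_i}{X^6n_i^2\beta_i^2V}=\frac{4nX^{12}\delta^2\epsilon\,d_i}{n_iV}\le\frac{8q}{X^4d^{2/q}}\le\nu^2 .
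\]
By Lemma \ref{le hide}, at a cost of $1/32$ in probability we may replace $w_t$ by uniform signs independent of $v_t$. The $n$ answered queries and the following one are then independent of $v_t$. One of them matches $t$ with probability at most $(n+1)N2^{-X}\le1/32$. Hence each leaf is short with probability at most $1/16$.

\emph{Conclusion.} If the simulator stops by query $K+1$, then (\ref{budget}) implies that more than half of the $2^h$ leaves are short. By Markov's inequality, this has probability at most $1/8$. So with probability at least $3/4$, the simulator does not stop and no query skips. On this event the simulated and true runs coincide, and $\hat\theta$ does not match the root, which comes after every leaf. Lemma \ref{le hard}(ii) gives $\|\nabla J^\delta(\hat\theta)\|^2>4\epsilon$. Some fixed choice of keys and signs attains at least this probability.
\end{proof}

\textbf{Optimality Analysis.} Let Assumption \ref{as range} hold with $q$ the least odd integer that is at least $\max\{3,\log d\}$, so that $d^{2/q}\le e^2$. Suppose also that $\delta^2L^2m\le\Lambda$; at the radius of \cite{jing} this holds once $\epsilon^2\le\Lambda$. The first term in the maximum in (\ref{K}) then dominates. By Theorems \ref{th upper} and \ref{th lower}, the least number $K^*$ of episodes that guarantees $\E\|\nabla J^\delta(\hat\theta)\|^2\le\epsilon$ satisfies
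\begin{equation}\label{minimax}
\frac1{e^2X^{28}}\cdot\frac{\Delta\Lambda}{\delta^3\epsilon^{3/2}}\le K^*\le\mathcal O\Big(\frac{\Delta\Lambda}{\delta^3\epsilon^{3/2}}\Big).
\end{equation}
All constants are independent of the graph and of $N$.

\begin{remark}
To see the range of (\ref{minimax}), take $L_j=\sigma_j=1$, $\Delta=N$, $d_i=d_0$ and $\delta=\epsilon/(L\sqrt d)$. For an absolute constant $C'$, all conditions hold on every weakly connected graph when $C'\log^2d\le\log(1/\epsilon)\le d_0^{1/4}/C'$. This interval is nonempty once $d_0\ge(C'\log d)^8$. With a fixed $q$, it is enough that $\epsilon$ be polynomially small in $d$, at the price of the factor $d^{2/q}$.
\end{remark}

\begin{remark}
Theorem \ref{th lower} concerns learners that see only returns, and the problem class of Theorem \ref{th upper}. Its instances have a bounded gap but are unbounded below, so they do not satisfy the two-sided bound assumed in \cite{jing}. We claim no lower bound outside Assumption \ref{as range}.
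\end{remark}

\section{Examples of Coordination Graphs}\label{sec ex}

Let $d_i=d_0$ and $\sigma_j=\sigma$. The table compares the index with $d\sigma_0^2$, the noise measure behind (\ref{old}), and with $\sum_jc_j$, which measures the total variance of the local gradient estimators. Entries are in units of $d_0\sigma^2$.

\begin{center}
\begin{tabular}{lccc}
\toprule
Coordination graph & $d\sigma_0^2$ & $\sum_jc_j$ & $\Lambda$\\
\midrule
Strongly connected & $N^2$ & $N^2$ & $N^2$\\
Directed path & $N^2$ & $N(N+1)/2$ & $N(N+1)/2$\\
Star directed outward & $N^2$ & $2N-1$ & $2N-1$\\
Alternating ring & $3N$ & $2N$ & $(3+1/\sqrt2)\sqrt N$\\
\bottomrule
\end{tabular}
\end{center}

\begin{example}
If one agent reaches all others, the point mass at that agent gives $\Lambda=\sum_jc_j$. This yields the first three rows. By (\ref{minimax}), a directed path is as hard as a strongly connected graph up to logarithms, although all its strongly connected components are single agents. The star is easier by a factor of order $N$, which $d\sigma_0^2$ does not detect.
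\end{example}

\begin{example}
The alternating ring is the warehouse network of \cite[Example 2]{jing}. Here $N\ge4$ is even, and each odd agent points to its two neighbors. Moving the mass of an even agent to a neighbor does not decrease the objective in (\ref{index}). By concavity and symmetry, the uniform distribution on the odd agents is therefore optimal, which gives the last row. The ring and the star have almost the same total variance, yet their indices differ by a factor of order $\sqrt N$. So gradient variance alone does not determine the sample complexity.

Suppose that each agent's dimension, Lipschitz constant, value bound and noise are of order one. On the ring, (\ref{old}) is then of order $N^{11}\epsilon^{-5}$, or $N^8\epsilon^{-5}$ if the step-size in its proof is retuned. Theorem \ref{th upper} gives $\mathcal O(N^6\epsilon^{-9/2})$ at the same radius, and $\mathcal O(N^{9/2}\epsilon^{-9/2})$ at the radius $\epsilon/(L\sqrt m)$.
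\end{example}

\section{Conclusions}\label{sec con}

We have shown that one concave program describes how a directed coordination graph affects zeroth-order policy search. Its optimality conditions supply the momentum weights of a distributed algorithm, and its maximizer supplies hard instances on the same graph. In the range of (\ref{minimax}), a centralized learner can therefore save only logarithmic factors. It remains open whether the same rate is attainable with the one-way links of \cite{jing}, what the complexity is when each agent has only a few parameters, and whether the logarithmic gap can be closed.

\end{document}
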